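# Smooth Calibration and Instance-Optimal Decision Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor with distance to calibration $\epsilon$ can be post-processed so that every decision-maker with bounded payoffs loses $O(\sqrt\epsilon)$. This is tight for the worst decision-maker and the worst predictor (Hartline, Wu and Yang, 2025). We ask whether one post-processing can be nearly optimal for *every* decision-maker, each compared with the post-processing she would design for herself. If the algorithm sees one prediction at a time, the answer is yes. Truncated Laplace noise is optimal up to a constant for every decision-maker, and her loss is governed by the second differences of her value function at scale $\sqrt\epsilon$. If the algorithm sees the batch of predictions, still without states, smaller losses become possible, but decision-makers disagree on how to obtain them. For decision-makers with at most $m$ actions, the best approximation ratio is $\Theta(\min\{\sqrt m,\epsilon^{-1/7}\})$. We also determine the optimal worst-case decision loss for every distribution of predictions. It is $O(\epsilon^{2/3})$ when the predictions have bounded density.

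## 1 Introduction

A calibrated prediction can be taken at face value: it rains on 30% of the days with a 30% forecast. A predictor that is only close to a calibrated one offers no such assurance. A decision-maker who takes an umbrella above 50% can be misled every day by forecasts that fall just on the wrong side of her threshold.

Hartline, Wu and Yang (2025) repair this with noise. If the predictor is within distance $\epsilon$ of a calibrated predictor, then after adding noise of scale $\sqrt\epsilon$, every decision-maker with bounded payoffs does as well as with the calibrated predictor, up to $O(\sqrt\epsilon)$. They show that this rate is tight both for algorithms that see one prediction at a time and for algorithms that see the whole batch of predictions. In the worst case, the two models look the same.

The noise is added once, on behalf of everyone, and a worst-case bound does not say whether a particular decision-maker wanted it. Consider a predictor whose values come in $N$ evenly spaced pairs $c_i\pm x$, where $x^2=\epsilon\sqrt N$ and $N\le\epsilon^{-2/7}$. An algorithm that has seen the batch may pool the two values of each pair or keep them apart. A decision-maker with a single threshold $c_i$ prefers pooling, because one pair carries little information and an error in it can mislead her. A decision-maker with a threshold in every pair prefers separation, because pooling costs her $N$ times as much while the total error is still $\epsilon$. Table 1 shows that either choice costs one of them a factor $\sqrt N$.

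| Post-processing | One threshold | A threshold in every pair |
|---|---|---|
| Pool each pair | $1/\sqrt N$ | $\sqrt N$ |
| Separate each pair | $1$ | $1$ |

*Table 1: Worst-case loss up to constants, in units of $\epsilon/x$.*

This raises our question: how well can one post-processing algorithm compete, for all decision-makers at once, with algorithms tailored to each of them?

We show that without the batch there is no conflict (Theorem 3.1). For a decision-maker with value function $G$, the optimal tailored loss is
$$\Theta\Big(\max_x\ \big[G(x-\sqrt\epsilon)+G(x+\sqrt\epsilon)-2G(x)\big]\Big),$$
and truncated Laplace noise attains it for every $G$ simultaneously.

Our main result is that with the batch, the best approximation ratio for decision-makers with at most $m$ actions is
$$\Theta\big(\min\{\sqrt m,\ \epsilon^{-1/7}\}\big)$$
(Theorems 4.2 and 4.8). Thus the conflict in Table 1 is the worst possible. The upper bound comes from a new algorithm that reports the mean of a random window around the prediction, with window widths adapted to the batch. Laplace noise can have ratio $\Omega(\epsilon^{-1/2})$ in this model. A polynomial conflict remains even for uniformly distributed predictions (Proposition 4.9).

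The same algorithm improves on the $\sqrt\epsilon$ guarantee. For every distribution of predictions, it minimizes the loss of the worst-off decision-maker up to a constant, and we give a formula for this loss (Corollary 4.7).

### 1.1 Related Work

**Post-processing for Decision-Making.** Distance to calibration is due to Błasiok et al. (2023). Randomizing a smoothly calibrated forecast goes back to Kakade and Foster (2008); see also Błasiok and Nakkiran (2024). Our model and benchmark come from Hartline, Wu and Yang (2025). Gopalan et al. (2026) strengthen their guarantee for more distant reference predictors and extend it to uncalibrated ones. Bairaktari et al. (2026) avoid the square root by using a different calibration measure. All these bounds are uniform over bounded decision problems. They do not compare a decision-maker's loss with her own optimum.

**Robust Use of Forecasts.** Rothblum and Yona (2023) and Kiyani et al. (2025) derive minimax decision rules for a fixed decision-maker under other relaxations of calibration. Such tailored rules are what our algorithms compete against. Feng, Qian and Tang (2025) characterize the largest payoff gap between two given predictors.

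**Universal Optimality.** Our question is modeled on one from differential privacy. Ghosh, Roughgarden and Sundararajan (2009) show that one mechanism is optimal for all users of a count query, and Brenner and Nissim (2010) show that this fails for richer queries. In online U-calibration (Kleinberg et al., 2023), Frongillo et al. (2026) obtain near-optimal regret for bounded and smooth losses simultaneously, and arXiv:2612.25866 obtains near-optimal regret for every proper loss. There the forecaster observes the states and competes with a constant prediction.

**Techniques.** Lemma 3.2 is the argument of Hartline, Wu and Yang, carried out one threshold at a time. Lemma 3.3 develops their idea of a reference predictor that is more informative than the given one. The link between smoothing and second differences is classical in approximation theory (DeVore and Lorentz, 1993). The use of Hölder's inequality in Lemma 4.6 is familiar from scalar quantization (Panter and Dite, 1951).

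## 2 Preliminaries

**Mathematical Notations.** The state is $\theta\in\{0,1\}$, and $0<\epsilon\le1/16$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. We write $W$ for the 1-Wasserstein distance and $|I|$ for the length of an interval $I$.

For a finite measure $\lambda$ on $[0,1]$ with mean $\bar\lambda$, let $\lambda|_I$ be its restriction to $I$, and define
$$L_\lambda(t)=\int(t-q)_+\,d\lambda,\qquad R_\lambda(t)=\int(q-t)_+\,d\lambda,\qquad g_\lambda=\min\{L_\lambda,R_\lambda\},$$
$$A(\lambda)=\tfrac12\int|q-\bar\lambda|\,d\lambda,\qquad \mathrm{SS}(\lambda)=\int(q-\bar\lambda)^2\,d\lambda .$$
The function $g_\lambda$ equals $L_\lambda$ to the left of $\bar\lambda$ and $R_\lambda$ to the right. Hence $A(\lambda)=g_\lambda(\bar\lambda)=\max_t g_\lambda(t)$, and $A$ is monotone in $\lambda$.

### 2.1 Predictions for Decision-Making

A decision-maker with bounded payoff $U(a,\theta)$ has the convex value function $G(p)=\max_a\mathbf E_{\theta\sim p}[U(a,\theta)]$. Best responding to a prediction $p$ earns the proper score $S(p,\theta)=G(p)+G'(p)(\theta-p)$. We break ties by taking $G'$ to be the left derivative, and the right derivative at $0$.

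**Claim 2.1** (Schervish, 1989). *Let $\nu=G''$, a finite measure on $(0,1)$. Then*
$$S(p,\theta)=S(0,\theta)+\int\mathbb I[p>t]\,(\theta-t)\,d\nu(t).$$

We identify the decision-maker with $\nu$. A point mass $\delta_t$ is a two-action problem with threshold $t$, and Lebesgue measure is a multiple of the quadratic score. Problems with at most $m$ actions correspond to measures supported on at most $m-1$ points, and $m=\infty$ allows every $\nu$. If payoffs lie in $[0,1]$, then $\nu$ has mass at most $2$. Approximation ratios do not depend on the scale of $\nu$.

### 2.2 Distance to Calibration and Decision Loss

**Definition 2.2** (Instance). An *instance* is a joint distribution of $(Q,B,\theta)$ with $Q,B\in[0,1]$, $\mathbf E[\theta\mid B]=B$ and $\mathbf E|Q-B|\le\epsilon$. Its *marginal* is the law of $Q$.

Thus $Q$ has distance to calibration at most $\epsilon$, and $B$ is any calibrated reference predictor within that distance. A post-processing algorithm $M$ is a randomized map from $[0,1]$ to $[0,1]$. Write $F_t(q)=\Pr[M(q)>t]$. By Claim 2.1, the loss of $M$ on an instance is
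$$\mathbf E\big[S(B,\theta)-S(M(Q),\theta)\big]=\int\mathbf E\big[(B-t)_+-F_t(Q)(\theta-t)\big]\,d\nu(t).\tag{1}$$
It is nonnegative when $B=Q$.

**Definition 2.3** (Decision Loss). $\mathrm{DL}(M;\nu)$ is the supremum of (1) over all instances. $\mathrm{DL}(M;\nu,\mu)$ is the supremum over instances with marginal $\mu$.

### 2.3 Tailored and Common Post-Processing Algorithms

All algorithms know $\epsilon$, and none sees states.

**Without the Batch.** The algorithm knows nothing further about the instance. The tailored benchmark is $\mathrm{OPT}(\nu)=\inf_M\mathrm{DL}(M;\nu)$.

**With the Batch.** The algorithm also sees $T$ independent predictions from the marginal $\mu$. After averaging over the rest of the batch, its treatment of one prediction is a randomized map that depends on $\mu$. We therefore let the tailored benchmark know $\mu$:
$$\mathrm{OPT}(\nu,\mu)=\inf_M\mathrm{DL}(M;\nu,\mu).$$

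**Definition 2.4** (Approximation Ratio). $\mathrm{Ratio}(m,\epsilon)$ is the infimum of all $K$ with the following property. For every $\mu$ there is one $M$ such that $\mathrm{DL}(M;\nu,\mu)\le K\cdot\mathrm{OPT}(\nu,\mu)$ for all $\nu$ with at most $m$ actions.

Our lower bounds hold even when $M$ knows $\mu$. Our upper bound needs only a finite batch.

## 3 Smoothed Predictions without the Batch

We use the truncated Laplace mechanism of Hartline, Wu and Yang, with scale $h=\sqrt\epsilon$.

- **Input:** a prediction $q$ and the parameter $\epsilon$.
- **Output:** a prediction $p\in[0,1]$ with density proportional to $e^{-|p-q|/h}$.

Define
$$\omega(\nu)=\max_{x\in[h,1-h]}\big[G(x-h)+G(x+h)-2G(x)\big]=\max_{x\in[h,1-h]}\int(h-|t-x|)_+\,d\nu(t).$$

**Theorem 3.1.** *For every decision-maker $\nu$, the truncated Laplace mechanism $M$ satisfies*
$$\tfrac14\,\omega(\nu)\le\mathrm{OPT}(\nu)\le\mathrm{DL}(M;\nu)\lesssim\omega(\nu).$$

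The optimal loss is therefore $\Theta(\epsilon)$ for the quadratic score and $\Theta(\min\{\sqrt\epsilon,t,1-t\})$ for threshold $t$. The densities $|t-\frac12|^{\alpha-1}$ with $0<\alpha<1$ give all the intermediate rates $\epsilon^{(1+\alpha)/2}$.

The choice of noise matters here. Uniform noise on $[-s,s]$ followed by clipping sends the calibrated prediction $s/2$ to $0$ with probability $1/4$. Its ratio is therefore unbounded for thresholds $t\to0$.

Theorem 3.1 follows from two lemmas, both used again in Section 4. The first splits the loss into an accuracy term and a stability term. Let
$$e_t(b)=(b-t)_+-F_t(b)(b-t).$$
This is $|b-t|$ times the probability that $M$ moves $b$ across $t$.

**Lemma 3.2.** *Suppose that for $\nu$-almost every $t$ the function $F_t$ is Lipschitz, and that $\int|F_t'(q)|\,d\nu(t)\le\Lambda$ for almost every $q$. Then the loss on any instance is at most*
$$\int\mathbf E[e_t(B)]\,d\nu(t)+\epsilon\Lambda.$$

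The second says that an error of $\epsilon$ can erase the information inside any groups of predictions whose total variance is of order $\epsilon$.

**Lemma 3.3** (Pooling). *If $\lambda_1+\dots+\lambda_n\le K\mu$, then for every $\nu$,*
$$\sum_j\int g_{\lambda_j}\,d\nu\le\max\Big\{K,\ \frac2\epsilon\sum_j\mathrm{SS}(\lambda_j)\Big\}\cdot\mathrm{OPT}(\nu,\mu).$$

## 4 Smoothed Predictions with the Batch

The algorithm receives an estimate $\hat\mu$ of the marginal and a parameter $\rho\ge1$. Put $\sigma=\epsilon/\rho$.

We first smooth the estimate. Let $X\sim\hat\mu$, and let $Y$ be independent and uniform on $[0,1]$. Let $\pi$ be the law of $(1-\epsilon)X+\epsilon Y$ with weight $1-16\epsilon$, mixed with the uniform law with weight $16\epsilon$. Then $\pi$ has a positive density on $[0,1]$, $W(\hat\mu,\pi)\le17\epsilon$, and $A(\pi)\ge2\epsilon$.

For an interval $I=[x,x']$, let
$$V(I)=\int_I(q-x)(x'-q)\,d\pi(q),$$
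and call $I$ *light* if $V(I)\le\epsilon$. A decision-maker whose threshold lies in a long light interval can cheaply randomize across all of it. The algorithm must not be much sharper than she would be.

**Lemma 4.1.** *There is a finite family $\mathcal I$ of nondegenerate light intervals that covers $[-1,2]$ and has total length at most $13$, with the following property. Whenever $t$ lies in a light interval $I\subseteq[-1,2]$, it lies in a member of $\mathcal I$ of length at least $|I|/3$.*

For $I\in\mathcal I$ put $w_I=|I|/\rho$, and define the target width
$$w(q)=\max\{w_I: I\in\mathcal I,\ \mathrm{dist}(q,I)\le w_I\}.$$
Choose $z_0,z_1$ with $A(\pi|_{[0,z_0]})=A(\pi|_{[z_1,1]})=\epsilon$. For an interval $J\subseteq[0,1]$, define
$$\Gamma(J)=|J|\cdot A(\pi|_J),\qquad \Phi(J)=\int_{J\cap(z_0,z_1)}\frac{dq}{w(q)},$$
with $\Phi=0$ if $z_0\ge z_1$. A *window* is a closed interval $J\subseteq[0,1]$ with
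$$\Gamma(J)/\sigma+\Phi(J)=1.$$
Roughly, a window grows until it holds too much information or reaches the target width.

The left side of this equation is continuous, is strictly increasing under inclusion, and exceeds $1$ at $J=[0,1]$. So the windows form a continuous family along which both endpoints strictly increase, from a window starting at $0$ to one ending at $1$. Their means under $\pi$ also increase strictly and continuously, over a range $[t_-,t_+]$. Let $J(t)=[l(t),r(t)]$ be the window with mean $t$.

- **Input:** a prediction $q$, the estimate $\hat\mu$, and the parameters $\epsilon,\rho$.
- Draw $u$ uniformly from $[0,1]$.
- **Output:** the $t$ that solves $(1-u)\,l(t)+u\,r(t)=q$. If $q$ is too small or too large for a solution to exist, output $t_-$ or $t_+$, respectively.

**Theorem 4.2.** *For every marginal $\mu$ and every decision-maker $\nu$ with at most $m$ actions, this algorithm $M$ satisfies*
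$$\mathrm{DL}(M;\nu,\mu)\lesssim\Big(1+\frac{W(\mu,\hat\mu)}\epsilon\Big)^2\Big(\rho+\min\Big\{\frac m\rho,\ \frac1{\epsilon^{1/3}\rho^{4/3}}\Big\}\Big)\,\mathrm{OPT}(\nu,\mu).$$
*Taking $\hat\mu=\mu$ and $\rho=\min\{\sqrt m,\epsilon^{-1/7}\}$ gives $\mathrm{Ratio}(m,\epsilon)\lesssim\min\{\sqrt m,\epsilon^{-1/7}\}$. The same bound on the ratio is achieved in expectation from a batch of $T\ge1+\epsilon^{-2}$ predictions.*

The proof charges both terms of Lemma 3.2 to the lower bounds of Lemma 3.3. We may work with $\pi$ in place of $\mu$, because the benchmark is stable under small changes of the marginal.

**Lemma 4.3.** $\mathrm{OPT}(\nu,\mu)\le\big(1+W(\mu,\mu')/\epsilon\big)\,\mathrm{OPT}(\nu,\mu')$.

The charging uses the *stake* of a threshold $t$ under a measure $\lambda$ with budget $\gamma>0$:
$$a_\gamma(t;\lambda)=\sup_{y>0}\ \min\big\{g_{\lambda|_{[t-y,t+y]}}(t),\ \gamma/y\big\}.$$
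Lemma 3.3 easily shows that a single threshold must lose a constant fraction of its stake. For a general decision-maker, the same instance has to hurt many thresholds at once. The next lemma provides this.

**Lemma 4.4.** *Let $\lambda\le\pi$, and let $I$ be a nondegenerate interval with $V(I)\le\gamma$. There are $\lambda_1,\lambda_2\le\lambda$ with $\mathrm{SS}(\lambda_i)\le20\gamma$ such that*
$$a_\gamma(t;\lambda)\le g_{\lambda_1}(t)+g_{\lambda_2}(t)\qquad\text{for all }t\in I.$$

The last two lemmas say that the windows are wide enough for stability and narrow enough for accuracy.

**Lemma 4.5.** *For every $t\in[t_-,t_+]$, we have $\sigma/|J(t)|\le7\,a_\epsilon(t;\pi)$.*

**Lemma 4.6.** *Any family of windows with disjoint interiors satisfies $\sum_J\Gamma(J)\lesssim\epsilon+\epsilon^{2/3}\rho^{-4/3}$.*

The case $m=2$ determines, for each marginal, the worst-case decision loss studied by Hartline, Wu and Yang.

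**Corollary 4.7.** *For every marginal $\mu$, with $\nu$ ranging over all decision-makers with payoffs in $[0,1]$,*
$$\inf_M\sup_\nu\mathrm{DL}(M;\nu,\mu)\asymp\epsilon+\sup_t a_\epsilon(t;\mu).$$
*The algorithm with $\hat\mu=\mu$ and $\rho=1$ attains this bound. The bound is $O(D^{1/3}\epsilon^{2/3})$ if $\mu$ has density at most $D$. It is $O(\epsilon/\Delta)$ if the prediction values are at least $\Delta\le1$ apart.*

The example in Table 1 shows that Theorem 4.2 is tight.

**Theorem 4.8** (Lower Bound on the Approximation Ratio). *For all $m\ge2$,*
$$\mathrm{Ratio}(m,\epsilon)\ge\tfrac1{34}\min\{\sqrt m,\epsilon^{-1/7}\}.$$

A polynomial conflict does not require a contrived predictor or decision-maker.

**Proposition 4.9.** *Let $\mu$ be uniform on $[0,1]$. If $\mathrm{DL}(M;\nu,\mu)\le K\cdot\mathrm{OPT}(\nu,\mu)$ for the quadratic score and for every two-action decision-maker, then $K\gtrsim\epsilon^{-1/9}$.*

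## 5 Discussion

Calibration lets a forecaster serve all decision-makers without knowing them. Under approximate calibration, this remains true up to a constant when $\epsilon$ is all that anyone knows. Once the distribution of predictions is known, some decision-maker may gain a polynomial factor by smoothing the raw predictions herself. This is a reason to publish raw predictions alongside the smoothed ones.

Our results concern decision loss in the batch setting with binary states, and we make no claim about the online setting. Our ratio is also a worst case over marginals. It remains open to determine it for each marginal. For the uniform marginal, our bounds place it between $\Omega(\epsilon^{-1/9})$ and $O(\epsilon^{-1/7})$.

## A Missing Proofs in Section 3

### A.1 Proof of Lemma 3.2

Since $B$ is calibrated, $\mathbf E[F_t(B)(\theta-t)]=\mathbf E[F_t(B)(B-t)]$. So the integrand of (1) equals
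$$\mathbf E[e_t(B)]+\mathbf E\big[(F_t(B)-F_t(Q))(\theta-t)\big].$$
By Tonelli's theorem, $\int|F_t(B)-F_t(Q)|\,d\nu(t)\le\Lambda|B-Q|$. The lemma follows from $|\theta-t|\le1$ and $\mathbf E|B-Q|\le\epsilon$. ∎

### A.2 Proof of Lemma 3.3

Both $g_\lambda$ and $\mathrm{SS}(\lambda)$ scale linearly with $\lambda$. Dividing by the maximum in the statement, we may assume $\sum_j\lambda_j\le\mu$ and $2\sum_j\mathrm{SS}(\lambda_j)\le\epsilon$. Let $p_j$ be the mass of $\lambda_j$.

We build an instance as a mixture. With probability $p_j$, draw $B\sim\lambda_j/p_j$ and $\theta\sim\mathrm{Bernoulli}(B)$. The law of $B$ given $\theta=1$ has an increasing density with respect to $\lambda_j/p_j$, so it stochastically dominates $\lambda_j/p_j$. The reverse holds given $\theta=0$. By quantile coupling conditional on $\theta$, we can draw $Q\sim\lambda_j/p_j$ independent of $\theta$, with $Q\le B$ when $\theta=1$ and $Q\ge B$ when $\theta=0$. Within this component,
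$$\mathbf E|Q-B|=\mathbf E[(2\theta-1)(B-Q)]=2\,\mathrm{Cov}(\theta,B)=2\,\mathrm{SS}(\lambda_j)/p_j .$$
With the remaining probability, draw $B=Q$ from the normalization of $\mu-\sum_j\lambda_j$, and draw $\theta\sim\mathrm{Bernoulli}(B)$. The mixture is an instance with marginal $\mu$.

In component $j$, the prediction $Q$ is independent of $\theta$, so every $M$ has $\mathbf E[F_t(Q)(\theta-t)]\le(\bar\lambda_j-t)_+$. This component therefore contributes at least
$$R_{\lambda_j}(t)-p_j(\bar\lambda_j-t)_+=g_{\lambda_j}(t)$$
to the integrand of (1). The remaining component contributes a nonnegative amount. ∎

### A.3 Proof of Theorem 3.1

*Lower bound.* Take $\lambda=\mu=\frac12(\delta_{x-h}+\delta_{x+h})$. Then $\mathrm{SS}(\lambda)=\epsilon$ and $g_\lambda(t)=\frac12(h-|t-x|)_+$. For the maximizing $x$, Lemma 3.3 gives $\omega(\nu)/2\le2\,\mathrm{OPT}(\nu,\mu)\le2\,\mathrm{OPT}(\nu)$.

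*Upper bound.* Let $d(t)=\min\{h,t,1-t\}$. Given an interval in $[0,1]$ of length at most $h$, let $x$ be the point of $[h,1-h]$ closest to its midpoint. On that interval $h-|t-x|\ge d(t)/2$, so the $\nu$-integral of $d$ over it is at most $2\omega(\nu)$. Summing a geometric series gives, for every $q$,
$$\int d(t)\,e^{-|q-t|/(2h)}\,d\nu(t)\lesssim\omega(\nu).\tag{2}$$

The density of $M(q)$ is $e^{-|p-q|/h}/Z(q)$, where $Z\ge h/2$ and $|Z'|\le Z/h$. Its logarithmic derivative in $q$ is at most $2/h$ in absolute value. Hence $|F_t'|\le\frac2h\min\{F_t,1-F_t\}$.

Put $v=|q-t|/h$, and assume $t\le1/2$ by symmetry. There are three cases.

- If $q\ge t$, then $1-F_t(q)\le\frac2h\int_0^te^{-(q-p)/h}dp\le2e^{-v}d(t)/h$.
- If $q<t$ and $t\ge h$, then $F_t(q)\le2e^{-v}=2e^{-v}d(t)/h$.
- If $q<t<h$, then $v\le1$, $1-F_t(q)\le2d(t)/h$, and $e_t(q)\le d(t)$.

Since $ve^{-v/2}\le1$ and $\epsilon=h^2$, in all three cases
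$$e_t(q)\le2d(t)e^{-v/2},\qquad \epsilon|F_t'(q)|\le8d(t)e^{-v/2}.$$
Lemma 3.2 and (2) complete the proof. ∎

## B Missing Proofs in Section 4

The *ramp* over $J=[l,r]$ is the function that is $0$ to the left of $J$, $1$ to the right, and linear on $J$. Suppose $F_t$ is the ramp over an interval $J\ni t$. Then $e_t$ vanishes outside the interior of $J$, satisfies $e_t(b)\le|b-t|$, and is $1$-Lipschitz. We use these facts repeatedly.

For the algorithm of Section 4, $F_t$ is the ramp over $J(t)$ when $t_-\le t<t_+$. It is identically $1$ for $t<t_-$ and identically $0$ for $t\ge t_+$.

### B.1 Proof of Lemma 4.1

For $x\in[-1,2]$, let $b(x)$ be the largest $x'\le2$ such that $[x,x']$ is light. The function $V$ is continuous, monotone under inclusion, and strictly monotone where it is positive. So $b$ is continuous and nondecreasing.

Start at $x_0=-1$ and put $I_k=[x_k,b(x_k)]$. While $b(x_k)<2$, choose $x_{k+1}>x_k$ such that
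$$(x_{k+1}-x_k)+\big(b(x_{k+1})-b(x_k)\big)=|I_k|/2.$$
At such a step $\epsilon=V(I_k)\le|I_k|^2/4$, so $x+b(x)$ grows by at least $\sqrt\epsilon$. Since $x+b(x)$ stays in $[-1,4]$, the process stops at some $I_n$. The total length is at most $2\cdot5+3=13$, and the intervals cover $[-1,2]$.

Let $I\subseteq[-1,2]$ be light, with left endpoint $x$. If $x\ge x_n$, then $I\subseteq I_n$. Otherwise $x\in[x_k,x_{k+1}]$ for some $k$. In that case $I\subseteq I_k\cup I_{k+1}$, $|I|\le\frac32|I_k|$, and $|I_{k+1}|\ge\frac12|I_k|$. So both $I_k$ and $I_{k+1}$ have length at least $|I|/3$. ∎

### B.2 Proof of Lemma 4.3

We write the error budget as a subscript. Let $k=1+W(\mu,\mu')/\epsilon$. Given $M'$, let $M$ first transport its input from $\mu$ to $\mu'$ by an optimal coupling, and then apply $M'$. The triangle inequality gives
$$\mathrm{DL}_\epsilon(M;\nu,\mu)\le\mathrm{DL}_{k\epsilon}(M';\nu,\mu').$$
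Now take any instance with budget $k\epsilon$ and marginal $\mu'$. Mix it, with weight $1/k$, with the instance $B=Q\sim\mu'$, whose loss is nonnegative. The mixture has budget $\epsilon$, so $\mathrm{DL}_{k\epsilon}(M';\nu,\mu')\le k\,\mathrm{DL}_\epsilon(M';\nu,\mu')$. ∎

### B.3 Proof of Lemma 4.4

Write $I=[x,x']$. Let $v'\in(0,\infty]$ be maximal subject to $\int_{x'}^{x'+v'}(q-x')^2d\lambda\le\gamma$. Equality holds if $v'$ is finite, because $\lambda$ has no atoms. Define $v$ in the same way to the left of $x$. Put
$$\xi=\lambda|_{[x-v,\,x'+v']},\qquad a=4\gamma/|I|.$$

*Step 1: $a_\gamma(t;\lambda)\le\min\{g_\xi(t),a\}$ on $I$.* Fix $t\in I$ and $y>0$, and let $k=\min\{g_{\lambda|_{[t-y,t+y]}}(t),\gamma/y\}$.

If $t+y\le x'+v'$, then $k\le\int_t^{t+y}(q-t)\,d\lambda\le R_\xi(t)$. Otherwise $y>v'$, and $R_\xi(t)\ge\gamma/v'\ge\gamma/y\ge k$. Likewise $k\le L_\xi(t)$, so $k\le g_\xi(t)$.

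If $y\ge|I|/4$, then $k\le\gamma/y\le a$. Otherwise, assume by symmetry that $t$ is in the left half of $I$. For $q\in[t,t+y]$ we have $(q-x)(x'-q)\ge(q-t)|I|/4$. Hence $k\le4V(I)/|I|\le a$.

*Step 2: there are $\lambda_1,\lambda_2\le\xi$ with $A(\lambda_i)\le a$ and $g_{\lambda_1}+g_{\lambda_2}\ge\min\{g_\xi,a\}$.* If $A(\xi)\le a$, take $\lambda_1=\xi$ and $\lambda_2=0$. Otherwise choose $s<\bar\xi<s'$ with $L_\xi(s)=R_\xi(s')=a$. Let $\xi^-=\xi|_{[0,s]}$ and $\xi^+=\xi|_{[s',1]}$, and set
$$\lambda_1=\xi^-+\frac a{R_{\xi^+}(s)}\,\xi^+,\qquad \lambda_2=\frac a{L_{\xi^-}(s')}\,\xi^-+\xi^+.$$
Both fractions are at most $1$. The two means are $s$ and $s'$, and $A(\lambda_i)=a$.

To the left of $s$ we have $g_{\lambda_1}=g_\xi$, and to the right of $s'$ we have $g_{\lambda_2}=g_\xi$. On $[s,s']$ the sum $g_{\lambda_1}+g_{\lambda_2}$ is affine and is at least $a$ at both endpoints.

*Step 3: the variance bound.* Let $P$ be the projection onto $I$. For all $q,q'$ we have $(Pq-Pq')^2\le|I|\,|q-q'|$. Therefore
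$$\mathrm{SS}(\lambda_i)\le\int(q-P\bar\lambda_i)^2d\lambda_i\le2\int\mathrm{dist}(q,I)^2d\xi+2|I|\int|q-\bar\lambda_i|\,d\lambda_i\le4\gamma+4|I|a=20\gamma.\qquad∎$$

### B.4 Proof of Lemma 4.5

Let $J=J(t)$. Taking $y=|J|$ in the definition of the stake shows that
$$A(\pi|_J)\le a_\gamma(t;\lambda)\qquad\text{whenever }\lambda\ge\pi|_J\text{ and }\gamma\ge\Gamma(J).\tag{3}$$
If $\Gamma(J)\ge\sigma/2$, then (3) gives $a_\epsilon(t;\pi)\ge\sigma/(2|J|)$.

Otherwise $\Phi(J)>1/2$. Then every $I\in\mathcal I$ containing $t$ has $w_I\le2|J|$, since a larger $w_I$ would force $w>2|J|$ throughout $J$. By Lemma 4.1, no light interval in $[-1,2]$ containing $t$ is longer than $6\rho|J|$. Put $y=7\rho|J|$.

- If $y\le1$, then $[t-y,t]$ is not light. So $y\int_{t-y}^t(t-q)\,d\pi\ge V([t-y,t])>\epsilon$.
- If $y>1$, we use that $J$ meets $(z_0,z_1)$, so $t$ is at least the mean of $\pi|_{[0,z_0]}$. Hence $\int_{t-y}^t(t-q)\,d\pi=L_\pi(t)\ge\epsilon\ge\epsilon/y$.

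The same bounds hold to the right of $t$. Thus $a_\epsilon(t;\pi)\ge\epsilon/y=\sigma/(7|J|)$. ∎

### B.5 Proof of Lemma 4.6

Every window satisfies $\Gamma(J)\le\sigma$ and $\Gamma(J)\le\pi(J)|J|^2$.

We first handle the windows near $0$ and $1$. For any point $\tau$, we have $\Gamma(J)\le A(\pi|_J)\le\int_J|q-\tau|\,d\pi$. Taking $\tau$ to be the mean of $\pi|_{[0,z_0]}$, the windows inside $[0,z_0]$ contribute at most $2\epsilon$ in total. So do those inside $[z_1,1]$. At most two windows have $z_0$ or $z_1$ in their interior, and they contribute at most $2\sigma\le2\epsilon$.

Every remaining window $J$ lies in $[z_0,z_1]$. Since $\Phi(J)\le1$, we have $|J|\le\max_{q\in J}w(q)$. So we can assign $J$ to some $I\in\mathcal I$ with $|J|\le w_I$ and $\mathrm{dist}(J,I)\le w_I$. Call $J$ *outer* if it is within distance $w_I$ of an endpoint of $I$, and *inner* otherwise.

Each outer window lies entirely within $2w_I$ of an endpoint of its interval. The outer windows therefore have total length at most $8\sum_Iw_I\le104/\rho$. By Hölder's inequality,
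$$\sum_{J\text{ outer}}\Gamma(J)\le\sigma^{2/3}\sum_{J\text{ outer}}\pi(J)^{1/3}|J|^{2/3}\le\sigma^{2/3}(104/\rho)^{2/3}.$$

The inner windows assigned to $I=[x,x']$ lie inside $I$, and on them $(q-x)(x'-q)\ge w_I|I|/2=\rho w_I^2/2$. Let $p_I$ be their total mass. Since $I$ is light, $p_Iw_I^2\le2\sigma$. By Hölder's inequality again,
$$\sum_{J\text{ inner}}\Gamma(J)\le\sum_Ip_Iw_I^2\le(2\sigma)^{2/3}\sum_Ip_I^{1/3}w_I^{2/3}\le(2\sigma)^{2/3}(13/\rho)^{2/3}.$$
Finally, $(\sigma/\rho)^{2/3}=\epsilon^{2/3}\rho^{-4/3}$. ∎

### B.6 Proof of Theorem 4.2

Fix an instance with marginal $\mu$, and let $\beta$ be the law of $B$. Put $\kappa=18+W(\mu,\hat\mu)/\epsilon$ and $\mathrm{OPT}_\pi=\mathrm{OPT}(\nu,\pi)$. Then $W(\beta,\pi)\le\kappa\epsilon$, and Lemma 4.3 gives $\mathrm{OPT}_\pi\le\kappa\,\mathrm{OPT}(\nu,\mu)$. It suffices to show that the loss on this instance is
$$\lesssim\big(\kappa\rho+\min\{m/\rho,\ \epsilon^{-1/3}\rho^{-4/3}\}\big)\,\mathrm{OPT}_\pi.\tag{4}$$

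For $x\in[0,1]$, the set $T_x=\{t:x\in J(t)\}$ is an interval $[t_1,t_2]$. Let $\gamma_x=\max_{t\in T_x}\Gamma(J(t))\le\sigma$. Since $l(t_2)\le x\le r(t_1)$, the two intervals $[t_1,r(t_1)]$ and $[l(t_2),t_2]$ cover $T_x$. Each is the part of a window $J$ on one side of its mean, so its value of $V$ is at most $|J|\,A(\pi|_J)\le\gamma_x$.

*Step 1: stability.* Apply Lemma 4.4 to these two intervals, with $\lambda=\pi$ and $\gamma=\epsilon$. This gives four measures, each at most $\pi$ and each with $\mathrm{SS}\le20\epsilon$. By Lemma 3.3, $\int_{T_x}a_\epsilon(t;\pi)\,d\nu\le160\,\mathrm{OPT}_\pi$. So Lemma 3.2 applies with
$$\Lambda=\sup_x\int_{T_x}\frac{d\nu(t)}{|J(t)|},$$
and Lemma 4.5 gives $\epsilon\Lambda\lesssim\rho\,\mathrm{OPT}_\pi$.

*Step 2: accuracy for $t\in[t_-,t_+)$.* The function $b\mapsto\int_{[t_-,t_+)}e_t(b)\,d\nu(t)$ is $\Lambda$-Lipschitz, because its slope at $b$ is at most $\nu(T_b)\le\Lambda$ in absolute value. Also $\int e_t\,d\pi\le2A(\pi|_{J(t)})$. Hence
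$$\int_{[t_-,t_+)}\mathbf E[e_t(B)]\,d\nu\le\kappa\epsilon\Lambda+2\int_{[t_-,t_+)}A(\pi|_{J(t)})\,d\nu.\tag{5}$$

Let $x_0=0$, and let $x_{j+1}$ be the right endpoint of the window that starts at $x_j$. Window lengths are bounded below by compactness, so we reach a point $x_n$ where no window starts. Put $x_{n+1}=1$. By monotonicity of the endpoints, every window contains some $x_j$ with $1\le j\le n$, and every window containing $x_j$ lies in $[x_{j-1},x_{j+1}]$. Let $\pi_j=\pi|_{[x_{j-1},x_{j+1}]}$, so that $\sum_j\pi_j\le2\pi$.

For $t\in T_{x_j}$, inequality (3) gives $A(\pi|_{J(t)})\le a_{\gamma_{x_j}}(t;\pi_j)$. Apply Lemma 4.4 to the two intervals covering $T_{x_j}$. It bounds this stake on $T_{x_j}$ by a sum of four functions $g_\lambda$, each with $\lambda\le\pi_j$ and $\mathrm{SS}(\lambda)\le20\gamma_{x_j}$.

Let $E$ be a smallest set of indices $j$ whose sets $T_{x_j}$ cover the support of $\nu$ in $[t_-,t_+)$. Then $|E|\le m$. Applying Lemma 3.3 to the measures for all $j\in E$ at once gives
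$$\int_{[t_-,t_+)}A(\pi|_{J(t)})\,d\nu\le\max\Big\{8,\ \frac{160}\epsilon\sum_{j\in E}\gamma_{x_j}\Big\}\,\mathrm{OPT}_\pi.$$
The sum is at most $m\sigma$. Moreover, the windows attaining the $\gamma_{x_j}$ split by the parity of $j$ into two families with disjoint interiors. By Lemma 4.6, the sum is also $\lesssim\epsilon+\epsilon^{2/3}\rho^{-4/3}$. So (5) is bounded as in (4).

*Step 3: accuracy for the extreme thresholds.* For $t<t_-$ we have $\mathbf E[e_t(B)]=L_\beta(t)$. Write $\tau=t_-$ and $a=a_\epsilon(\tau;\pi)$.

The window $J(\tau)$ starts at $0$, so $L_\pi(\tau)=A(\pi|_{J(\tau)})\le a$ by (3), and $\int(\tau-q)_+^2\,d\pi\le\Gamma(J(\tau))\le\sigma$. Lemma 4.5 gives $\epsilon\le7\rho a$. Since $W(\beta,\pi)\le\kappa\epsilon$, it follows that
$$L_\beta(\tau)\le a+\kappa\epsilon\le8\kappa\rho a,\qquad\int(\tau-q)_+^2\,d\beta\le\sigma+2\kappa\epsilon\le3\kappa\epsilon.$$

Let $c=1/(16\kappa\rho)$, so that $cL_\beta(\tau)\le a/2$. By the definition of the stake, there is a $y$ for which both $\int_\tau^{\tau+y}(q-\tau)\,d\pi$ and $\epsilon/y$ are at least $cL_\beta(\tau)$. Let $\lambda^+\le\pi$ be the multiple of $\pi|_{[\tau,\tau+y]}$ with $R_{\lambda^+}(\tau)=cL_\beta(\tau)$. Put
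$$\lambda=c\,\beta|_{[0,\tau)}+\lambda^+.$$
If $\lambda=0$ there is nothing to bound. Otherwise $\lambda$ has mean $\tau$, so $g_\lambda=cL_\beta$ on $[0,\tau]$. Also $\mathrm{SS}(\lambda)\le3c\kappa\epsilon+y\,cL_\beta(\tau)\le2\epsilon$.

We have $\lambda\le2\pi'$ for $\pi'=(\pi+c\beta)/(1+c)$, and $W(\pi',\pi)\le\epsilon$. Lemmas 3.3 and 4.3 give
$$c\int_{(0,\tau]}L_\beta\,d\nu\le4\,\mathrm{OPT}(\nu,\pi')\le8\,\mathrm{OPT}_\pi.$$
So these thresholds contribute $O(\kappa\rho)\,\mathrm{OPT}_\pi$. The thresholds $t\ge t_+$ are symmetric. By Lemma 3.2, the three steps prove (4).

*Finite batches.* Post-process each prediction using, as $\hat\mu$, the empirical distribution of the other $T-1$ predictions. This estimate is independent of the current $(Q,B,\theta)$. Since $W$ is the $L^1$ distance between distribution functions, $\mathbf E[W(\mu,\hat\mu)^2]\le1/(4(T-1))\le\epsilon^2$. Taking expectations in the bound completes the proof. ∎

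### B.7 Proof of Corollary 4.7

We first show that
$$\tfrac14\,a_\epsilon(t;\mu)\le\mathrm{OPT}(\delta_t,\mu)\le\epsilon+2a_\epsilon(t;\mu).\tag{6}$$

For the lower bound, fix $y$ and let $a=\min\{g_{\mu|_{[t-y,t+y]}}(t),\epsilon/y\}$. Scale down $\mu|_{[t-y,t)}$ and $\mu|_{(t,t+y]}$ so that each has first absolute moment $a$ about $t$. Their sum $\lambda$ has $g_\lambda(t)=a$ and $\mathrm{SS}(\lambda)\le2ay\le2\epsilon$. Now apply Lemma 3.3.

For the upper bound, take $a'>a_\epsilon(t;\mu)$ and $y=\epsilon/a'$. One of $[t-y,t]$ and $[t,t+y]$ has first absolute moment about $t$ below $a'$. Let $F_t$ be the ramp over that interval. Lemma 3.2 bounds the loss by $(a'+\epsilon)+\epsilon/y=\epsilon+2a'$. This proves (6).

Next, take $\lambda=\frac\epsilon2(\delta_0+\delta_1)$ and $\mu'=(1-\epsilon)\mu+\lambda$. Lemmas 3.3 and 4.3 give $\mathrm{OPT}(\delta_{1/2},\mu)\ge\epsilon/8$. Each $\delta_t$ can be realized with payoffs in $[0,1]$, so the lower bound of the corollary follows.

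For the upper bound, (1) is linear in $\nu$, and $\nu$ has mass at most $2$. Hence $\mathrm{DL}(M;\nu,\mu)\le2\sup_t\mathrm{DL}(M;\delta_t,\mu)$. Apply Theorem 4.2 with $m=2$ and $\rho=1$, and then (6).

If the density is at most $D$, the stake is at most $\sup_y\min\{Dy^2,\epsilon/y\}=D^{1/3}\epsilon^{2/3}$. If the prediction values are at least $\Delta$ apart, only $y\ge\Delta/2$ contributes, so the stake is at most $2\epsilon/\Delta$. ∎

For $\mu=\delta_{1/2}$ and $t=\frac12+\sqrt\epsilon$, inequality (6) gives $\mathrm{OPT}(\delta_t,\mu)\le\epsilon$, while the Laplace mechanism loses $\Omega(\sqrt\epsilon)$ when $B=Q$. This is the ratio $\Omega(\epsilon^{-1/2})$ stated in the introduction.

### B.8 Proof of Theorem 4.8

Let $N=\min\{m-1,\lfloor\epsilon^{-2/7}\rfloor\}$ and $\rho=\sqrt N$. Then $\rho\ge\min\{\sqrt m,\epsilon^{-1/7}\}/\sqrt2$, so it suffices to prove a ratio of $\rho/24$. The ratio is always at least $1$, so we may assume $\rho\ge4$.

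Put $x=\sqrt{\rho\epsilon}$. Since $\rho^7\epsilon\le1$, we have $x\le1/(\rho N)$. Let $c_i=(i-\frac12)/N$ for $1\le i\le N$, and let $\mu$ be uniform on the $2N$ points $c_i\pm x$. Consider the decision-makers $\delta_{c_i}$ and $\nu^*=\sum_i\delta_{c_i}$. All of them have at most $m$ actions.

*Tailored algorithms.* For $\delta_{c_i}$, use the ramp over $[c_i-\frac1{2N},c_i+\frac1{2N}]$, which contains only the $i$-th pair. Lemma 3.2 gives
$$\mathrm{OPT}(\delta_{c_i},\mu)\le\frac xN+\epsilon+\epsilon N\le\frac{3\epsilon}{\rho x}.$$
For $\nu^*$, add uniform noise from $[-x,x]$ and clip to $[0,1]$. Then $F_{c_i}$ is the ramp over $[c_i-x,c_i+x]$. These intervals are disjoint, and every $e_{c_i}$ vanishes on the support of $\mu$. Lemma 3.2 gives
$$\mathrm{OPT}(\nu^*,\mu)\le\epsilon+\frac\epsilon{2x}\le\frac\epsilon x.$$

*A common algorithm.* Fix any $M$, and let $d_i=F_{c_i}(c_i+x)-F_{c_i}(c_i-x)$.

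Case 1: $d_i\le1/2$ for all $i$. On the instance $B=Q$, the decision-maker $\nu^*$ loses at least
$$\sum_i\frac x{2N}(1-d_i)\ge\frac x4=\frac\rho4\cdot\frac\epsilon x.$$
Her ratio is at least $\rho/4$.

Case 2: $d_i>1/2$ for some $i$. Draw $B\sim\mu$ and $\theta\sim\mathrm{Bernoulli}(B)$. Let $\eta=\epsilon/(4x)=x/(4\rho)\le1/(4N^2)$. The events $\{B=c_i+x,\ \theta=1\}$ and $\{B=c_i-x,\ \theta=0\}$ each have probability at least $1/(4N^2)$. On a part of each event with probability $\eta$, let $Q$ be the other point of the pair. Elsewhere let $Q=B$.

Then $Q\sim\mu$ and $\mathbf E|Q-B|=4\eta x=\epsilon$. Compared with the instance $B=Q$, whose loss is nonnegative, the loss of $\delta_{c_i}$ increases by
$$\eta d_i(1-c_i)+\eta d_ic_i\ge\frac\epsilon{8x}.$$
Her ratio is at least $\rho/24$. ∎

### B.9 Proof of Proposition 4.9

We have $K\ge1$. By Theorem 3.1, the benchmark for Lebesgue $\nu$ is at most $C\epsilon$ for an absolute constant $C\ge1$. The instance $B=Q$ then gives $\iint e_t(q)\,dq\,dt\le CK\epsilon$. Put $y=\sqrt{6CK\epsilon}$. Some $t\in[\frac13,\frac23]$ has $\int e_t(q)\,dq\le y^2/2$. We may assume $y\le1/12$, since otherwise $K\gtrsim1/\epsilon$.

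Let $F^-$ and $F^+$ be the averages of $F_t$ over $I^-=[t-2y,t-y]$ and $I^+=[t+y,t+2y]$. Then $y^2(F^-+1-F^+)\le y^2/2$, so $F^+-F^-\ge1/2$.

Draw $B$ uniformly and $\theta\sim\mathrm{Bernoulli}(B)$, and let $\eta=\epsilon/(6y)$. Take mass $\eta$ from $\{B\in I^+,\theta=1\}$, spread uniformly over $I^+$, and set $Q=B-3y$ on it. Take mass $\eta$ from $\{B\in I^-,\theta=0\}$ in the same way, and set $Q=B+3y$ on it. Enough mass is available, because $\eta/y\le1/36$ and $I^\pm\subseteq[\frac16,\frac56]$. Elsewhere let $Q=B$.

Then $Q$ is uniform and $\mathbf E|Q-B|=\epsilon$. As in Case 2 above, $\delta_t$ loses at least $\eta(F^+-F^-)\ge\epsilon/(12y)$. By Corollary 4.7, $\mathrm{OPT}(\delta_t,\mu)\lesssim\epsilon^{2/3}$. Hence $\sqrt{\epsilon/K}\lesssim K\epsilon^{2/3}$, which gives $K\gtrsim\epsilon^{-1/9}$. ∎
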